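\documentclass{article}
\usepackage{a4,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\FO}{\mathsf{FO}}
\newcommand{\ML}{\mathsf{ML}}
\newcommand{\CML}{\mathsf{CML}}
\newcommand{\str}[1]{\mathfrak{#1}}
\newcommand{\simC}{\sim_{\#}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\rkf}{\mathrm{rk}_{\mathrm{fin}}}
\newcommand{\rkt}{\mathrm{rk}_{\mathrm{tr}}}
\newcommand{\role}{\mathrm{role}}
\newcommand{\tile}{\mathrm{tile}}
\newcommand{\PI}{\textbf{I}}
\newcommand{\PII}{\textbf{II}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{The first-order quantifier rank of a modal formula\\ is not computable}
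\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph*{Abstract:}
Otto~\cite{Otto} showed that a first-order formula of quantifier rank~$q$
that is invariant under counting bisimulation, over all or over finite
Kripke structures, can be expressed in graded modal logic with nesting
depth $2^q-1$ and some bound on the grades. This note shows that the
correspondence between ranks and modal fragments cannot effectively be
made exact. For every fixed $q\geq 39$ it is \emph{undecidable} whether a
formula of basic modal logic, with one modality and arbitrarily many
propositions, has a first-order equivalent of rank at most~$q$. This holds
over all and over finite structures, and for some formulae the two answers
differ. In the finite, the invariant properties of such a rank have no
recursively enumerable modal or first-order syntax, in contrast with
Rossman's equirank theorem for homomorphisms~\cite{Rossman25}. On the
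positive side, we determine the grades needed for rank $q$: grade~$k$ can
be needed under $d$ nested modalities precisely if $d+2^k\leq 2^q$. We
also show that the rank of a graded modal formula can be computed up to a
quadratic error.

\section{First-order back-and-forth with costed propositions}

Notation follows~\cite{Otto}. Kripke structures $\str M=(W,(E_i),(P_j))$
have finite signatures, with one relation $E_i$ for each agent~$i$. Basic
modal logic is $\ML$. Graded modal logic $\CML$ has modalities
$\Diamond_i^{\geq k}$ of every grade $k\geq1$, and $\CML_{c,\ell}$ is its
fragment with grades up to $c$ and nesting depth up to~$\ell$. Modal
formulae are identified with their standard translations into first-order
logic $\FO$. We write $\FO_q$ for the formulae of quantifier rank at
most~$q$ and $\equiv_q$ for indistinguishability in $\FO_q$, that is, for
a win of player \PII\ against player \PI\ in the $q$-round
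Ehrenfeucht--Fra\"\i ss\'e game.

A \emph{counting bisimulation} relates only worlds that satisfy the same
propositions, and matches any finitely many distinct $E_i$-successors of
either world with as many distinct $E_i$-successors of the other. The
induced equivalence $\simC$ of pointed structures preserves $\CML$ and is
unaffected by adding disjoint components. Our starting point is the
following.

\begin{theorem}[Otto {\cite[Section 2]{Otto}}]\label{otto}
If $\phi(x)\in\FO_q$ is $\simC$-invariant over all (all finite) pointed
structures, then over all (all finite) pointed structures it is equivalent
to a formula of $\CML_{c,2^q-1}$, for some $c$.
\end{theorem}

\emph{Trees} are pointed at their roots, their edges lead away from the
root, and each edge belongs to one agent. We use some standard facts.
A $\CML$-formula has the same value in $\str M,w$ as in its tree
unravelling, cut at any depth not less than the nesting depth. For every
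$n$, a tree of finite depth is $\equiv_n$-equivalent to a finite tree.
Hence $\CML$-formulae that agree on finite trees are equivalent. Finally,
the first-order theory of finite trees is decidable, uniformly in the
signature~\cite{Rabin}.

An exact form of Theorem~\ref{otto} would say which modal formulae arise
from $\FO_q$. It would thus determine the following quantities.

\begin{definition}
For $\psi\in\CML$, the \emph{rank} $\rk(\psi)$ is the least $q$ such that
$\psi$ is equivalent to a formula of $\FO_q$. The \emph{finite rank}
$\rkf(\psi)\leq\rk(\psi)$ is defined in the same way with equivalence over
finite structures.
\end{definition}

We write $y\to_n z$ if there is a directed walk of length exactly $n$ from
$y$ to~$z$.

\begin{observation}\label{walks}
Prescribe for each step $(z_{i-1},z_i)$ of a walk $z_0,\dots,z_j$ a
condition of rank at most $r$. The existence of such a walk from $z_0$ to
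$z_j$ is expressible in rank $n+r$ if $j\leq 2^n$. Its existence from
$z_0$, with the end left open, is expressible in rank $n+r$ if $j<2^n$.
\end{observation}

Both claims follow by induction on $n$, quantifying first the world in
position $\min(j,2^{n-1})$. The next lemma refines the locality argument
of~\cite{OttoNote,Otto}, which corresponds to $k=1$.

\begin{lemma}[pruning lemma]\label{prune}
Let $\str T$ be a finite tree with root $w$, let $v$ have depth $d$, and
let $S_1,\dots,S_k$ be isomorphic subtrees at $k\geq1$ distinct
$E_i$-successors of $v$. Let $\str T'$ be $\str T$ without $S_k$, and let
$\str J$ be the disjoint union of $q$ copies of each of $\str T$ and
$\str T'$. If $d+2^k>2^q$, then
\[
\str T\oplus\str J,w\;\equiv_q\;\str T'\oplus\str J,w .
\]
\end{lemma}

\begin{proof}
\PII\ sorts the pairs played into clusters, starting with the \emph{main}
cluster $\{(w,w)\}$. With $n$ rounds left she maintains three conditions.
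\begin{itemize}
\item[--] On both sides, different clusters have undirected distance
greater than $2^n$.
\item[--] The main cluster lies in $\str T$ and $\str T'$ at depth at most
$2^q-2^n$. It is matched by an embedding $\str T'\to\str T$ that maps
$S_1,\dots,S_{k-1}$ onto $k-1$ of the $S_j$ and fixes all other worlds.
\item[--] Every other cluster is matched by an isomorphism between two
components.
\end{itemize}
For $n=0$ these give a partial isomorphism.

Consider a move after which $n$ rounds are left. If it has distance
greater than $2^n$ from all clusters, \PII\ copies it in an untouched
isomorphic component of $\str J$ and opens a new cluster. Otherwise it is
within distance $2^n$ of exactly one cluster. It joins that cluster, and
she answers by the associated map. These maps preserve distances, so the
conditions persist.

If the move joins the main cluster in the subtree $S_j$ missed by the
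embedding, she first redirects the embedding so that it misses a subtree
$S_{j'}$ which the main cluster has not entered. This fails only if the
main cluster would meet all of $S_1,\dots,S_k$. A member of the main
cluster of depth at least $d$ enters it when $2^q-2^n\geq d>2^q-2^k$, that
is, when $n<k$. So in the case of failure there are exactly $k$ such
members, one in each $S_j$, the last of them is played with $n=0$, and $v$
is not in the main cluster. But then that last move has distance greater
than $1$ from the main cluster and does not join it.
\end{proof}

From here to the end of Section~\ref{undec} there is just one agent. It is
convenient to work with propositions that take a prescribed number of
quantifiers to inspect.

\begin{definition}[costed rank]
Give each proposition $p$ a \emph{cost} $\kappa(p)\geq1$. The \emph{costed
rank} of a first-order formula is defined like quantifier rank, except
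that the atom $Py$ has rank $\kappa(p)$. We write $\equiv_q^\kappa$ for
indistinguishability by formulae of costed rank at most~$q$.
\end{definition}

The usual Ehrenfeucht--Fra\"\i ss\'e induction shows that
$\equiv_q^\kappa$ has finite index and corresponds to the following
$q$-round game. The pairs played must form a partial isomorphism of the
\emph{frames}. In addition, a pair after which $n$ rounds are left must
agree on the propositions of cost at most~$n$; for the initial pair,
$n=q$. So expensive propositions can only be inspected early in the game.

\begin{lemma}[removing costs]\label{costs}
From $\psi\in\ML$ and $\kappa$ one can compute $\psi^*\in\ML$ such that,
for all $q$:
\begin{itemize}
\item[(i)] if $\psi$ is equivalent to a formula of costed rank at most
$q$, then $\rk(\psi^*)\leq q$;
\item[(ii)] if $\psi$ distinguishes two finite
$\equiv_q^\kappa$-equivalent pointed structures, then $\rkf(\psi^*)>q$.
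\end{itemize}
\end{lemma}

\begin{proof}
Let $\lambda_p\in\ML$ say that some walk of length $2^{\kappa(p)}-1$ from
the current world has $p$ true at all worlds after the first. With a new
proposition $\mathit{core}$, obtain $\psi^*$ by relativising the
modalities of $\psi$ to $\mathit{core}$ and replacing each original $p$ by
$\lambda_p$. By Observation~\ref{walks}, $\rk(\lambda_p)\leq\kappa(p)$.
Substituting $Eyz\wedge\mathit{core}(z)$ for $Eyz$ and $\lambda_p(y)$ for
$Py$ in a definition of $\psi$ proves~(i).

For (ii), let $\str T$ be the path that consists of two unlabelled worlds
$w,v$ followed by $2^{\kappa(p)}-1$ worlds satisfying just $p$. Let
$\str T'$ omit the last world. Lemma~\ref{prune} with $k=1$ gives
$\str T\oplus\str J,w\equiv_{\kappa(p)}\str T'\oplus\str J,w$. A winning
strategy matches $w$ only with $w$, and its unique successor $v$ only
with~$v$. Delete $w$ from these two structures and call the results the
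positive and the negative \emph{$p$-gadget}, with \emph{handle}~$v$.

Given $\str M$, form $\str M^*$ as follows. Label the worlds of $\str M$
by $\mathit{core}$ alone. For each world $u$ and each $p$, attach a
$p$-gadget by identifying its handle with $u$, taking the positive one
precisely if $\str M,u\models p$. Then $\str M^*,u\models\psi^*$ if, and
only if, $\str M,u\models\psi$.

Suppose \PII\ wins the costed $q$-round game on $\str M_1,\str M_2$. In
the ordinary game on $\str M_1^*,\str M_2^*$ she treats a move at $u$, or
in a gadget attached to $u$, as a move at $u$ in the costed game. This
yields a partner $u'$. Between the $p$-gadgets at $u$ and $u'$ she plays
the identity if they have the same sign, and the strategy above otherwise.
In the latter case fewer than $\kappa(p)$ rounds were left after the pair
$(u,u')$ first occurred. So these gadgets receive at most $\kappa(p)$
moves, handles included, and the strategy suffices. Gadgets meet the rest
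of the structure only in their handles, so she wins.
\end{proof}

For a pair $\str A^+,\str A^-$ of pointed structures and a new proposition
$s$, the pair \emph{delayed by $s$} is defined as follows. Both its
members consist of disjoint copies of $\str A^+$ and $\str A^-$, and a new
distinguished world with edges to the two old ones. In the member of sign
$\pm$, the proposition $s$ holds just at the distinguished world of
$\str A^\pm$.

\begin{lemma}[delay lemma]\label{delay}
If $\str A^+\equiv_r^\kappa\str A^-$ and $\kappa(s)=r$, then the members
of the pair delayed by $s$ are $\equiv_{r+1}^\kappa$-equivalent.
\end{lemma}

\begin{proof}
If the first move is at one of the old distinguished worlds, \PII\ matches
$\str A^+$ on either side with $\str A^-$ on the other. This respects $s$,
and she continues with the given $r$-round strategies. Otherwise she plays
the identity. It violates only $s$, and only at worlds that are played too
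late for $s$ to matter.
\end{proof}

\section{Undecidability through tiling}\label{undec}

The main theorem covers the classical and the finite setting at once.
Formulae have one agent, and there is no bound on their number of
propositions.

\begin{theorem}\label{main}
For every $q\geq39$ the sets
\[
\{\psi\in\ML:\rk(\psi)\leq q\}
\qquad\text{and}\qquad
\{\psi\in\ML:\rkf(\psi)>q\}
\]
are recursively inseparable.
\end{theorem}

\begin{corollary}\label{cor}
Let $q\geq39$.
\begin{itemize}
\item[(i)] Neither $\rk(\psi)\leq q$ nor $\rkf(\psi)\leq q$ is decidable
for $\psi\in\ML$.
\item[(ii)] Some $\psi\in\ML$ has $\rkf(\psi)\leq q<\rk(\psi)$.
\item[(iii)] No recursively enumerable set of first-order formulae, and in
particular none of $\CML$-formulae, defines over finite structures exactly
the $\simC$-invariant properties definable in $\FO_q$. The same holds for
ordinary bisimulation.
\end{itemize}
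\end{corollary}

\begin{proof}
Either condition in (i) separates the two sets of the theorem. The first
is recursively enumerable, by the completeness theorem. The second is
co-enumerable: one computes a finite list that exhausts $\FO_q$ up to
equivalence in the signature of $\psi$, and searches for a finite
counterexample to each entry. So the two conditions cannot coincide, which
is~(ii).

Suppose $S$ is a set as in (iii). By Theorem~\ref{otto}, a member of $S$
is equivalent to $\psi$ in the finite precisely if the two agree on finite
trees, and this is decidable. So $\rkf(\psi)\leq q$ would be enumerable as
well, contrary to~(i).
\end{proof}

Modal formulae have tree models, so they cannot force a grid. Instead we
arrange that one bit of information can be read off in costed rank $15$
wherever a model \emph{fails} to contain a correctly tiled grid. If there
is no tiling, the bit can always be read in this way. From a periodic
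tiling we obtain a finite model that conceals it.

\paragraph*{A tiling problem with fixed tiles.}
A domino system consists of relations $H,V$ on a set $\{0,\dots,N-1\}$,
which list the admissible west--east and south--north neighbours. Gurevich
and Koryakov~\cite{GK} proved that the systems with no tiling of $\N^2$
are recursively inseparable from those with a tiling that is periodic in
both directions; see also \cite[Section~3.1]{BGG}.

Let $\Theta$ be the set of all square tiles whose four sides have colours
in $\{0,1\}^3$. A \emph{pattern} is a family $(\Theta_{ik})_{i,k\in\Z_N}$
of subsets of $\Theta$. A \emph{solution} places in each row $i$ and
column $k$ of $\N^2$ a tile $\tau(i,k)\in\Theta_{ik}$, with subscripts
read modulo $N$, so that touching sides have equal colours.

\begin{lemma}\label{patterns}
The patterns without a solution are recursively inseparable from those
with a solution that is periodic in both directions.
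\end{lemma}

\begin{proof}
We simulate a domino by an $N\times N$ block. For $0\leq i,k<N$, the tiles
in $\Theta_{ik}$ arise from bits $a,a',b,b',e$ subject to these
conditions: $e=0$ if $k=0$; $e\vee b=1$ if $k=N-1$; $a=b$ if $i=k$;
$(i,k)\in H$ if $a'=b=1$; and $(k,i)\in V$ if $b'=a=1$. The colours are
\[
\begin{array}{l|cccc}
&\text{west}&\text{east}&\text{south}&\text{north}\\ \hline
\text{side inside the block}&(a,a',e)&(a,a',e\vee b)&(b,b',0)&(b,b',0)\\
\text{side on its border}&(a',0,0)&(a,0,0)&(b',0,0)&(b,0,0)
\end{array}
\]
Within a block of a solution, $a,a'$ are constant along rows and $b,b'$
along columns. The rows with $a=1$ and the columns with $b=1$ describe the
same set of dominoes, which is non-empty because of $e$. The bits $a'$ and
$b'$ describe the sets of the western and southern blocks. So any choice
of one domino from each set is a tiling. Conversely, a periodic tiling
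gives a periodic solution with singleton sets.
\end{proof}

\paragraph*{Requests and clashes.}
An \emph{attribute} with finitely many values is coded by propositions of
equal cost, in such a way that every truth assignment codes some value.
When we build structures we use one fixed code per value. The following
\emph{fixed signature} does not depend on the pattern:
\begin{itemize}
\item[--] attributes $\alpha_j,\beta_j,\delta_j$ with values in
$\{0,+1,-1\}$ and costs $5,4,3$, respectively, for $j=1,\dots,4$;
\item[--] attributes
$\role\in\{\mathit{tail},\mathit{head},\mathit{own},\mathit{none}\}$ and
$\tile\in\Theta$, of cost $3$;
\item[--] propositions $s_6,\dots,s_{14}$ with $\kappa(s_i)=i$.
\end{itemize}
With each $j$ we associate four positions and a role:
\[
\begin{array}{c|cccc|c}
j&A_j&R_j&D_j&B_j&\rho_j\\ \hline
1&1&3&4&5&\mathit{tail}\\
2&2&3&7&8&\mathit{head}\\
3&8&10&11&13&\mathit{tail}\\
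4&5&6&12&13&\mathit{own}
\end{array}
\]
The next definitions are relative to a world $u$ of an arbitrary
structure. A \emph{$j$-request} is a walk $u=u_0,\dots,u_{B_j}$ with
\[
\alpha_j(u_{A_j})\,\delta_j(u_{D_j})\,\beta_j(u_{B_j})=-1 .
\]
An \emph{answer} to it is a walk of the same length from $u$ that has the
same worlds in positions $A_j$ and $B_j$, and a world of role $\rho_j$ in
position $R_j$.

Worlds in positions $5$ and $13$ will serve as rows and columns. We say
that
\begin{itemize}
\item[--] \emph{row $y$ precedes row $y'$} if some $l$ with $u\to_2l$ has
a tail successor $v$ and a head successor $v'$ with $v\to_2y$ and
$v'\to_2y'$;
\item[--] \emph{column $z$ precedes column $z'$} if some $l$ with
$u\to_9l$ has a tail successor $v$ and a head successor $v'$ with
$v\to_3z$ and $v'\to_3z'$;
\item[--] the tile $t$ is \emph{offered at $(y,z)$} if
$u\to_5y\to_1a\to_4f\to_3z$ for some $a,f$ with $\role(a)=\mathit{own}$
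and $\tile(f)=t$.
\end{itemize}
There is a \emph{clash} at $u$ in either of two situations: row $y$
precedes row $y'$, and tiles offered at $(y,z)$ and $(y',z)$ do not match
vertically; or column $z$ precedes column $z'$, and tiles offered at
$(y,z)$ and $(y,z')$ do not match horizontally.

A walk of length $9$ is \emph{marked} if the worlds after the first
satisfy $s_{14},\dots,s_6$ in this order. Let $\sigma(x)$ say:
\begin{quote}
there is a clash at some $u$ with $x\to_9u$, or there is an unanswered
request at the end $u$ of some marked walk from $x$.
\end{quote}

\begin{lemma}\label{sigma}
$\sigma$ is expressible in costed rank $15$.
\end{lemma}

\begin{proof}
A clash names ten worlds besides $u$. The conditions on them are
attributes of cost $3$ and walks of length at most $9$. This gives costed
rank $11+4$.

An unanswered $j$-request at $u$ is expressed by the disjunction, over all
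signs with $\eps_1\eps_2\eps_3=-1$, of
\begin{align*}
\exists y\Bigl(&u\to_{A_j}y\;\wedge\;\alpha_j(y)=\eps_1\;\wedge\;
\exists z\bigl(\beta_j(z)=\eps_2\\
&\wedge\;\exists v\,(\delta_j(v)=\eps_3\wedge
y\to_{D_j-A_j}v\to_{B_j-D_j}z)\\
&\wedge\;\neg\exists v\,(\role(v)=\rho_j\wedge
y\to_{R_j-A_j}v\to_{B_j-R_j}z)\bigr)\Bigr).
\end{align*}
The walks here have length at most $8$, so this has costed rank $6$.
Quantifying the marked walk step by step adds $9$.
\end{proof}

We now define modal formulae $\psi^-$ and $\psi^+$ that are separated by
$\sigma$ whenever the pattern has no solution. Their propositions outside
the fixed signature all have cost $16$, and so play no part in
$\equiv_{15}^\kappa$.

Given a pattern, take a new attribute $\iota\in\Z_N$ of cost $16$. Let
$\chi$ express the following conditions at $u$, where (1)--(6) concern all
walks $u=u_0,u_1,\dots$ of the relevant length.
\begin{itemize}
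\item[(1)] If $u_3$ is a head, then $u_0,\dots,u_5$ is a $1$-request.
\item[(2)] If $u_3$ is a tail and $\beta_2(u_8)\neq0$, then
$u_0,\dots,u_8$ is a $2$-request.
\item[(3)] If $u_{10}$ is a head, then $u_0,\dots,u_{13}$ is a
$3$-request.
\item[(4)] If $u_3$ is a head and $\beta_2(u_8)\neq0$, then
$u_0,\dots,u_{13}$ is a $4$-request.
\item[(5)] If $u_{10}$ is a tail, then $u_9$ satisfies
$\Diamond(\mathit{head}\wedge\Diamond^3\top)$.
\item[(6)] If $\role(u_6)=\mathit{own}$, then
$\tile(u_{10})\in\Theta_{\iota(u_5)\,\iota(u_{13})}$.
\item[(7)] If $v$ precedes $v'$, as a row or as a column, then
$\iota(v')=\iota(v)+1$.
\item[(8)] Some walk $u_0,\dots,u_{13}$ from $u$ has heads $u_3,u_{10}$,
$\beta_2(u_8)\neq0$ and $\iota(u_5)=\iota(u_{13})=0$.
\end{itemize}
Each of these is expressible in $\ML$ with nesting depth at most $13$. For
instance, the row part of (7) is
\[
\Box^2\bigwedge_{i\in\Z_N}\Bigl(\Diamond(\mathit{tail}\wedge
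\Diamond^2(\iota=i))\rightarrow
\Box(\mathit{head}\rightarrow\Box^2(\iota=i+1))\Bigr).
\]
Let $\psi^-\in\ML$, of nesting depth $22$, say that some marked walk ends
in a world satisfying~$\chi$.

\begin{lemma}\label{sound}
If the pattern has no solution, then $\psi^-\models\sigma$.
\end{lemma}

\begin{proof}
Otherwise $\chi$ holds at some $u$ where there is no clash and every
request has an answer. Let $y_0,m,z_0$ be the worlds in positions $5,8,13$
of a walk as in~(8).

We find rows $y_i$, each in position $5$ of a walk of length $8$ from $u$
to $m$ with a head in position~$3$. Given $y_i$, condition (1) yields a
$1$-request. Its answer reaches $y_i$ through a tail. Continued to $m$,
this answer is a $2$-request by~(2). An answer to that request has the
same world in position $2$, passes through a head and ends in $m$. Take
its world in position $5$ as $y_{i+1}$. Then $y_i$ precedes $y_{i+1}$.

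Next we find columns $z_k$, each at the end of a walk of length $13$ from
$u$ with $m$ in position $8$ and a head in position $10$. By (3) the walk
for $z_k$ is a $3$-request. Its answer leads from $m$ to $z_k$ through a
tail. Applying (5) to this answer gives a suitable $z_{k+1}$, which is
preceded by~$z_k$.

The walk for $y_i$, followed by the last five steps of the walk for $z_k$,
is a $4$-request by~(4). An answer offers a tile $\tau(i,k)$ at
$(y_i,z_k)$, and $\tau(i,k)\in\Theta_{ik}$ by (6) and~(7). As there is no
clash, $\tau$ is a solution.
\end{proof}

Define $\eta(x)$ like $\sigma(x)$, with ``a request that is not an answer
to itself'' in place of ``an unanswered request''. Then
$\sigma\models\eta$. The formula $\eta$ only asserts that there are walks
from $x$, of length at most $22$, that carry certain labels and coincide
in certain positions. It is therefore preserved under maps that preserve
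the edges of these walks and the truth values, along them, of the
propositions of the fixed signature.

\begin{lemma}\label{names}
There is a formula $\psi^+\in\ML$ of nesting depth at most $22$,
independent of the pattern, such that $\psi^+\models\neg\sigma$ and every
finite model of $\neg\eta$ is $\equiv_{15}^\kappa$-equivalent to a finite
model of $\psi^+$.
\end{lemma}

\begin{proof}
Over the fixed signature, $\equiv_{15}^\kappa$ has finitely many classes.
From each class that contains a finite model of $\neg\eta$ choose one such
model, with disjoint universes. For each world $v$ of these models
introduce a proposition of cost $16$, the \emph{name} of $v$. Let $\psi^+$
say three things. The current world has the name of a distinguished world.
Every world within $22$ steps has exactly one name, and agrees with the
named world on the propositions of the fixed signature. If a world within
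$21$ steps has the name of $v$, then all its successors have names of
successors of~$v$.

The chosen models satisfy $\psi^+$ when each world is given its own name.
In any model of $\psi^+$, the names would map a witness for $\eta$ to a
witness in a chosen model. Hence $\psi^+\models\neg\eta$.
\end{proof}

The choice in this proof need not be effective, since it is made once for
all patterns. This is the reason for working with a fixed set of tiles.

\paragraph*{Concealing a bit.}

\begin{lemma}\label{hide}
If the pattern has a periodic solution, then there are finite pointed
structures $\str N^+\equiv_6^\kappa\str N^-$ such that, at their
distinguished worlds, neither has a clash, every request in $\str N^+$ is
an answer to itself, and $\str N^-$ satisfies~$\chi$.
\end{lemma}

\begin{proof}
Regard the solution as a map $\tau\colon\Z_n^2\to\Theta$, where $n\geq4$
is an even multiple of $N$. Below, $i,k$ range over $\Z_n$ and
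$\eps,\eps'$ over signs.

\emph{The frame.} The \emph{tables} are the symbols $o_+,o_-,*$ and
$m_{i,\eps}$. Put $\mu(m)=-1$ for the tables $m_{i,\eps}$ and $\mu(m)=+1$
for the other three. The \emph{rows} are all three-element sets of tables.
Among them are $y_{i,\eps}=\{o_+,o_-,m_{i,\eps}\}$. The \emph{columns} are
the triples $(k,\eps,\eps')$. Two columns are adjacent if they differ only
in the first entry, and there by $\pm1$. A \emph{sheet} has thirteen
disjoint levels, with all worlds and edges of the form
\begin{gather*}
\bullet_1\to\{y,y'\}_2\to(y,y')_3\to(y,y')_4\to(y)_5\to(y,m)_6
\to(y,m)_7\to(m)_8,\\
(m)_8\to(m,\{z,z'\})_9\to(m,z,z')_{10}\to(m,z,z')_{11}
\to(m,z,z')_{12}\to(z)_{13}.
\end{gather*}
Here $y,y'$ are distinct rows, $z,z'$ are adjacent columns, $m$ is a table
(with $m\in y$ on levels $6$ and $7$), and subscripts give levels. The
common frame of $\str N^+$ and $\str N^-$ has one sheet for every
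$e\in\{+1,-1\}^4$, and a distinguished root with an edge to the world
$\bullet$ of each sheet. Every permutation of the tables, and every
permutation of the columns that preserves adjacency, induces an
automorphism of the frame by acting in all sheets.

\emph{The attributes.} On level $3$, $(y_{i,\eps},y_{i+1,\eps})$ is a tail
and $(y_{i+1,\eps},y_{i,\eps})$ is a head. On level $6$,
$(y_{i,\eps},m_{i,\eps})$ has role $\mathit{own}$. On level $10$, for
$z=(k,\eps,\eps')$, the world $(m,z,z')$ is a tail if $z'$ has first entry
$k+1$, and a head otherwise. It carries the tile $\tau(i,k)$ if $m$ is
$m_{i,+}$ or $m_{i,-}$. Put $\nu=+1$ for heads and $\nu=-1$ for tails, and
likewise for their copies on levels $4$ and $11$.

In sheet $e$ of $\str N^b$, where $b=\pm1$, we define
$\alpha_j,\delta_j,\beta_j$ on the levels $A_j,D_j,B_j$ as follows, again
with $z=(k,\eps,\eps')$:
\[
\begin{array}{lll}
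\alpha_1(\bullet)=be_1,
&\delta_1(y_{i,\eps},y_{i\pm1,\eps})=e_1\eps\nu,
&\beta_1(y_{i,\eps})=\eps,\\[2pt]
\alpha_2\{y_{i,\eps},y_{i+1,\eps}\}=be_2(-1)^i,
&\delta_2(y_{i,\eps},o_{\eps'})=e_2\eps'(-1)^i,
&\beta_2(o_{\eps'})=\eps',\\[2pt]
\alpha_3(m)=be_3,
&\delta_3(m,z,z')=e_3\eps\nu,
&\beta_3(z)=\eps,\\[2pt]
\alpha_4(y_{i,\eps})=be_4,
&\delta_4(m,z,z')=e_4\eps'\mu(m),
&\beta_4(z)=\eps'.
\end{array}
\]
Finally $\iota(y_{i,\eps})=i$ and $\iota(z)=k$, modulo $N$. All
unspecified values are $0$, $\mathit{none}$, or one fixed default tile.
Thus $\str N^+$ and $\str N^-$ differ only in the signs of the $\alpha_j$.

Consider a walk from the root on which the product
$\alpha_j\delta_j\beta_j$ is non-zero. By the table, the product is $-b$
if position $R_j$ has role $\rho_j$, and $b$ otherwise. So requests in
$\str N^+$ answer themselves. Under the hypotheses of (1)--(4) the
relevant product is non-zero and the role is not $\rho_j$, so these
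conditions hold in $\str N^-$. Conditions (5)--(8) hold by construction.
Tiles are offered only at pairs consisting of a row $y_{i,\eps}$ and a
column with some first entry $k$, and the only tile offered there is
$\tau(i,k)$. So there is no clash.

\emph{Symmetries.} Let $g_j$ permute the sheets by negating $e_j$. This
automorphism of the frame negates $\alpha_j$ and $\delta_j$ and preserves
all other attributes. Let $h_1$ exchange $m_{i,+}$ with $m_{i,-}$ for all
$i$, let $h_2$ exchange $o_+$ with $o_-$, and let $h_3$ and $h_4$ negate
the second and the third entry of every column, respectively. Then $h_j$
negates $\beta_j$ and $\delta_j$, preserves all other attributes, and
fixes every world with $\alpha_j\neq0$. We need one more property.
\begin{itemize}
\item[$(*)$] If $\alpha_j(x_1)$, $\beta_j(x_2)$ and $\delta_j(x_3)$ are
non-zero, then some automorphism $\pi$ of the frame fixes $x_1,x_2$ and
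has $\delta_j(\pi x_3)=-\delta_j(x_3)$.
\end{itemize}
For $j=1$, $x_2$ is a row $y_{i_0,\pm}$, and we take
$m_{i,\eps}\mapsto m_{2i_0-i,\eps}$, which negates $\nu$ on level $4$. For
$j=2$, $x_1$ consists of rows with indices $i_0,i_0+1$, and we take
$m_{i,\eps}\mapsto m_{2i_0+1-i,\eps}$, which negates $(-1)^i$. For $j=3$,
$x_2$ is a column with first entry $k_0$, and we reflect the columns by
$k\mapsto2k_0-k$. For $j=4$, $x_1$ is a row $y_{i,\eps}$ and
$x_3=(m,z,z')$. Both values of $\mu$ occur inside this row, and both occur
outside it. So we can transpose $m$ with a table of opposite $\mu$ while
fixing the row.

\emph{The game.} In the six-round game, all of
$\alpha_j,\beta_j,\delta_j,\role,\tile$ matter in round~$1$. The
$\alpha_j$ no longer matter in round $2$, the $\beta_j$ no longer matter
in round $3$, and afterwards only the frame matters. \PII\ answers along
an automorphism of the frame, viewed as a map from $\str N^+$ to
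$\str N^-$. She may replace it by another one that agrees with it on the
worlds played so far. The maps $g_j,h_j$ preserve which attributes vanish,
so the following cases do not depend on the side on which \PI\ plays.

If all $\alpha_j$ vanish at the first world played, she uses the identity
throughout. Otherwise exactly one $\alpha_j$ is non-zero there, and she
starts with $g_j$. As a map from $\str N^+$ to $\str N^-$, this preserves
everything except $\delta_j$ and the $\alpha_i$ with $i\neq j$, all of
which vanish at that world.

If $\beta_j$ vanishes at the second world played, she switches to
$g_jh_j$. This map preserves everything except $\beta_j$ and those
$\alpha_i$, and wins the game. Otherwise she keeps $g_j$, which is correct
in round $2$ since $\delta_j$ vanishes on level~$B_j$.

Now $g_j$ can fail only if $\delta_j$ is non-zero at the third world
played. Let $x_1,x_2,x_3$ be the $\str N^+$-components of the three pairs
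that $g_j$ would produce, and take $\pi$ from $(*)$. She switches to
$g_j\pi$ if the third move is in $\str N^+$, and to $g_j\pi^{-1}$ if it is
in $\str N^-$. The third pair then agrees on $\delta_j$. All other
attributes are constant on level $D_j$, so she wins.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Take new propositions $s_{15},\dots,s_{q-1}$ with $\kappa(s_i)=i$, and a
new proposition $p$ of cost $16$. From a pattern compute
\begin{align*}
\psi\;:=\;\;&\Box^{q-15}\bigl((p\wedge\psi^-)\vee(\neg p\wedge\psi^+)\bigr)\\
&\wedge\;\Diamond\bigl(s_{q-1}\wedge\Diamond(s_{q-2}\wedge\dots\wedge
\Diamond(s_{15}\wedge p)\cdots)\bigr),
\end{align*}
and then $\psi^*$ as in Lemma~\ref{costs}.

Suppose the pattern has no solution. By Lemmas \ref{sound}
and~\ref{names}, the first conjunct makes $p$ equivalent to $\sigma$ at
all worlds reached in exactly $q-15$ steps. So we may replace $p$ by
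$\sigma$ in the second conjunct, which then has costed rank $q$ by
Lemma~\ref{sigma}. The formula under $\Box^{q-15}$ has costed rank at most
$22+16=38$. By Observation~\ref{walks}, the first conjunct is expressible
in costed rank $1+\max(38,\lceil\log_2(q-15)\rceil)\leq q$. Hence
$\rk(\psi^*)\leq q$.

Suppose the pattern has a periodic solution. Delay the pair of
Lemma~\ref{hide} successively by $s_6,\dots,s_{14}$. By Lemma~\ref{delay}
this gives $\str M^+\equiv_{15}^\kappa\str M^-$. In $\str M^\pm$, every
walk of length $9$ from the distinguished world ends at the root of a copy
of $\str N^+$ or $\str N^-$, and the unique marked one leads to
$\str N^\pm$. Therefore $\str M^+\models\neg\eta$ and
$\str M^-\models\psi^-$. By Lemma~\ref{names} there is a finite model
$\str R$ of $\psi^+$ with $\str R\equiv_{15}^\kappa\str M^-$.

Expand $\str R$ and $\str M^-$ to a common signature, with $p$ false at
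the distinguished world of $\str R$ and true at that of $\str M^-$. Only
propositions of cost $16$ are affected. Delay this pair by
$s_{15},\dots,s_{q-1}$. The resulting finite structures are
$\equiv_q^\kappa$-equivalent. Both satisfy the first conjunct of $\psi$,
and exactly one satisfies the second. Hence $\rkf(\psi^*)>q$.

The theorem now follows from Lemma~\ref{patterns}.
\end{proof}

\section{Effective bounds through trees}

Although Theorem~\ref{otto} has no effective exact form, its bounds on
grades and depth have a common optimal refinement. We again allow finitely
many agents. A modality occurs \emph{at depth $d$} if it lies in the scope
of exactly $d$ others.

\begin{theorem}\label{profile}
In both versions of Theorem~\ref{otto}, the modal formula can be chosen so
that a modality of grade $k$ occurs at depth $d$ only if
\[
d+2^k\leq2^q .
\]
In particular one can take $c=q$. Conversely, if $k\geq1$ and
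$d+2^k\leq2^q$, then $\Diamond^d\Diamond^{\geq k}\top$ has rank at most
$q$, and every equivalent $\CML$-formula has a modality of grade at least
$k$ at depth~$d$.
\end{theorem}

\begin{proof}
Put $c_d=\lfloor\log_2(2^q-d)\rfloor$ for $d<2^q$, and $c_d=0$ otherwise.
\emph{Reduce} a finite tree from the leaves upwards: at a world of depth
$d$, and for each agent, delete successor subtrees one at a time as long
as their isomorphism type occurs more than $c_d$ times. Each deletion
lowers a multiplicity $k$ with $d+2^k>2^q$. It preserves the truth value
of $\phi$, by Lemma~\ref{prune} and invariance under adding disjoint
components.

By downward induction from $d=2^q-1$, only finitely many reduced subtrees
can occur at depth $d$, and the property of reducing to a given one is
defined by a formula with grades at most $c_{d+i}$ at depth $i$. This
formula specifies the propositions at the root and, for each agent, the
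number of successors of each reduced type, counted up to $c_d$. So $\phi$
agrees on finite trees with a formula of the required shape. That formula
is then equivalent to the one provided by Theorem~\ref{otto}.

For the converse, the rank bound is clear if $d=0$. If $d>0$, then $k<q$.
Quantify the world reached after $d'=\min(d,2^{q-1})$ steps, and use
Observation~\ref{walks} and induction, noting that
$(d-d')+2^k\leq2^{q-1}$. Finally, consider two paths of length $d$ whose
ends carry $k$ and $k-1$ further leaves. Modalities at depth $i$ are
evaluated only at worlds of depth $i$, so a formula can distinguish these
trees only by a grade of at least $k$ at depth~$d$.
\end{proof}

The upgrading argument of~\cite{Otto} ends up evaluating $\phi$ on trees
of depth at most $2^q-1$. We can say how much information about rank this
retains. Define the \emph{tree rank} $\rkt(\psi)$ as the least $q$ for
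which there is $\phi\in\FO_q$ such that a finite tree satisfies $\psi$
precisely if its cut at depth $2^q-1$ satisfies $\phi$. The tree rank is
computable, since for each $q$ there are finitely many candidates $\phi$
up to equivalence, and each can be tested in the theory of finite trees.

\begin{theorem}\label{quad}
Every $\psi\in\CML$ satisfies
\[
\rkt(\psi)\;\leq\;\rkf(\psi)\;\leq\;\rk(\psi)\;\leq\;
\tfrac32\,\rkt(\psi)^2 .
\]
For every $n\geq1$ there is $\psi\in\ML$, with two agents and one
proposition, such that $\rkt(\psi)\leq4n$ and $\rkf(\psi)>n^2$.
\end{theorem}

\begin{proof}
The first inequality follows from Theorem~\ref{otto}. For the last, let
$\phi$ witness $\rkt(\psi)=q$, and let $U_h(x)$ be the unravelling from
$x$ cut at depth $h$. The defining property of $\phi$ is first-order, so
it extends from finite trees to trees of finite depth. Hence, in any
structure, $\psi$ holds at $x$ precisely if $U_{2^q-1}(x)\models\phi$.

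We claim that, for $h<2^q$, each $\equiv_n$-type of $U_h(x)$ is definable
as a property of $x$ in rank $f(n)$, where $f(0)=0$ and
$f(n+1)=f(n)+n+q$. The case $n=0$ is clear. The $\equiv_{n+1}$-type of
$U_h(x)$ is determined by the set of $\equiv_n$-types of its expansions by
one more point. Such a point is a walk $x=z_0,\dots,z_j$ with $j\leq h$.
By composition of strategies, the type of the expansion is determined by
the $\equiv_n$-type of $U_{h-j}(z_j)$ and the following data for each
$i<j$:
\begin{itemize}
\item[--] the propositions at $z_i$ and the agent of the next step;
\item[--] for each agent and each $\equiv_n$-type, the number of subtrees
of that type that branch off the walk at $z_i$, counted up to $n$.
\end{itemize}
These data are definable from $z_i,z_{i+1}$ in rank $n+f(n)$. By
Observation~\ref{walks}, the existence of a walk with given data has rank
$q+n+f(n)$. This proves the claim, and
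$f(q)=q^2+q(q-1)/2\leq\frac32q^2$.

For the lower bound put $L=2^n$ and $\theta_0=p$. Let $\theta_{i+1}\in\ML$
say that, on some $E_1$-walk $z_0,\dots,z_L$ from the current world, an
odd number of $z_1,\dots,z_L$ satisfy $\Diamond_2\theta_i$. In a tree,
$z_L$ determines the walk. After quantifying $z_L$, the parity condition
is a boolean combination of the statements
\[
\exists z\,\bigl(z_0\to_jz\to_{L-j}z_L\;\wedge\;
\exists z'(E_2zz'\wedge\theta_i(z'))\bigr),
\]
where the walks use $E_1$. So a definition of $\theta_i$ of rank $r$,
valid at all worlds of trees, gives one of $\theta_{i+1}$ of rank at most
$3+\max(n,r)$. As $\theta_n$ has nesting depth $n(L+1)<2^{4n}$, we get
$\rkt(\theta_n)\leq4n$.

For $b\in\{0,1\}$ let $\str G_0^b$ be a single world, with $p$ true
precisely if $b=1$. The structure $\str G_{i+1}^b$ has a root and layers
$j=1,\dots,L$ of worlds $(j,a,a')$, where $a,a'$ are bits with $a=0$ for
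$j=1$ and $a'=0$ for $j=L$. There are $E_1$-edges from the root to the
first layer, and from $(j,a,a')$ to each $(j+1,a',a'')$. The world
$(j,a,a')$ has an $E_2$-edge to the root of its own copy of $\str G_i^c$,
where, modulo $2$, $c=a+a'+b$ for $j=1$ and $c=a+a'$ otherwise. Along
every walk through the layers the values $c$ add up to $b$. So
$\str G_i^b\models\theta_i$ precisely if $b=1$.

Let $f_j$ flip, for every $l<j$, the bit shared by layers $l$ and $l+1$.
This extends to an isomorphism between $\str G_{i+1}^0$ and
$\str G_{i+1}^1$ except on the copies attached to layer $j$, which have
opposite superscripts. For $j<j'$, the maps $f_j$ and $f_{j'}$ agree
outside the layers $j,\dots,j'$. \PII\ keeps an interval of layers that
are untouched, together with their attached copies. When \PI\ plays inside
it, she passes to the larger remaining part. She answers by $f_j$ for any
$j$ in the resulting interval. After $n$ rounds the interval is still
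non-empty. Hence $\str G_1^0\equiv_n\str G_1^1$. If moreover
$\str G_i^0\equiv_r\str G_i^1$, she can then fix $j$ and last for $r$ more
rounds, using these equivalences on the copies attached to layer $j$. So
$\str G_n^0\equiv_{n^2}\str G_n^1$, and $\rkf(\theta_n)>n^2$.
\end{proof}

\paragraph*{Remarks.}
The characterisation of $\ML$ is due to van Benthem~\cite{Benthem} and, in
the finite, to Rosen~\cite{Rosen}. That of $\CML$ is due to de
Rijke~\cite{deRijke} and, in the finite, to Otto~\cite{Otto}, who credits
related work of Lukas. The optimal depth $2^q-1$ comes
from~\cite{OttoNote}. The value $c=q$ by itself follows from routine
composition of games on trees; Theorem~\ref{profile} adds the dependence
on depth. Otto's method treats all structures and finite structures alike,
and Corollary~\ref{cor} shows that the two settings nevertheless differ at
every rank from $39$ on. For homomorphism preservation, by contrast, the
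existential-positive sentences of rank $q$ capture the preserved
properties of rank $q$ in both settings~\cite{Rossman08,Rossman25}.

The closest earlier decision problems appear to be those of Kuijer, Tan,
Wolter and Zakharyaschev~\cite{KTWZ}. They prove that separation by
counting-free formulae is undecidable for graded modal logic with inverses
and nominals, while the corresponding definability problems are decidable.
In the direction opposite to ours, modal definability is decidable for
formulae of decidable first-order fragments that contain $\ML$;
see~\cite{KWZ}. Grohe and Schweikardt~\cite{GS} show that Gaifman's normal
form does not preserve quantifier rank. We know of no earlier result on
computing the first-order rank of a modal formula.

Several ingredients are borrowed. The game with spare disjoint copies is
Otto's~\cite{OttoNote}. Moving a parity defect away from the worlds played
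is the idea of Cai, F\"urer and Immerman~\cite{CFI}. Requests and answers
resemble the role-value maps that Schmidt-Schau\ss~\cite{SS} used for
undecidability, although here they are not part of the modal language.
Simulating dominoes by blocks is standard, as is composition along a path
in a tree (cf.~\cite{MR}).

The constant $39$ has not been optimised. An unbounded supply of
propositions is necessary in Theorem~\ref{main}, since $\FO_q$ over a
fixed signature is finite up to equivalence. The proof of
Corollary~\ref{cor}\,(ii) is indirect and gives only a difference of at
least one between $\rk$ and $\rkf$. Theorem~\ref{quad} bounds $\rk$
quadratically in $\rkf$, but its lower bound concerns the tree rank.
Whether $\rk-\rkf$ is unbounded is left open.

\begin{thebibliography}{99}

\bibitem{Benthem} J.~van Benthem. \emph{Modal Logic and Classical Logic}.
Bibliopolis, 1983.

\bibitem{BGG} E.~B\"orger, E.~Gr\"adel and Y.~Gurevich. \emph{The
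Classical Decision Problem}. Springer, 1997.

\bibitem{CFI} J.-Y.~Cai, M.~F\"urer and N.~Immerman. An optimal lower
bound on the number of variables for graph identification.
\emph{Combinatorica} 12, 1992.

\bibitem{GS} M.~Grohe and N.~Schweikardt. A rank-preserving Gaifman normal
form. arXiv:2606.11993, 2026.

\bibitem{GK} Y.~Gurevich and I.~Koryakov. Remarks on Berger's paper on the
domino problem. \emph{Siberian Mathematical Journal} 13, 1972.

\bibitem{KTWZ} L.~Kuijer, T.~Tan, F.~Wolter and M.~Zakharyaschev.
Separation and definability in fragments of two-variable first-order logic
with counting. arXiv:2504.20491, 2025.

\bibitem{KWZ} A.~Kurucz, F.~Wolter and M.~Zakharyaschev. From
interpolating formulas to separating languages and back again.
arXiv:2508.12805, 2025.

\bibitem{MR} F.~Moller and A.~Rabinovich. Counting on CTL$^*$: on the
expressive power of monadic path logic. \emph{Information and Computation}
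184, 2003.

\bibitem{OttoNote} M.~Otto. Elementary proof of the van Benthem--Rosen
characterisation theorem. Technical Report 2342, TU Darmstadt, 2004.

\bibitem{Otto} M.~Otto. Graded modal logic and counting bisimulation.
arXiv:1910.00039, 2019; revised 2023.

\bibitem{Rabin} M.~Rabin. Decidability of second-order theories and
automata on infinite trees. \emph{Transactions of the AMS} 141, 1969.

\bibitem{deRijke} M.~de Rijke. A note on graded modal logic. \emph{Studia
Logica} 64, 2000.

\bibitem{Rosen} E.~Rosen. Modal logic over finite structures.
\emph{Journal of Logic, Language and Information} 6, 1997.

\bibitem{Rossman08} B.~Rossman. Homomorphism preservation theorems.
\emph{Journal of the ACM} 55, 2008.

\bibitem{Rossman25} B.~Rossman. Equi-rank homomorphism preservation
theorem on finite structures. In \emph{CSL 2025}, LIPIcs 326, article 6.

\bibitem{SS} M.~Schmidt-Schau\ss. Subsumption in KL-ONE is undecidable. In
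\emph{KR 1989}.

\end{thebibliography}

\end{document}
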